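\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\drop}{\operatorname{drop}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Partially Separable Convex Bandits Lie Strictly\\ between Linear and General Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit convex optimization in $d$ dimensions when each loss is a sum of $m$ unknown convex functions, each of $k$ known linear forms, and only the total is observed. We show that the minimax regret over $T$ rounds is $\widetilde O(d\,(mk^2)^{1/4}\sqrt T)$ on every compact convex set, against adaptive adversaries. For losses that split over blocks of coordinates of bounded size this is $\widetilde O(d^{5/4}\sqrt T)$. It improves on the previous bound $\widetilde O(d^{3/2}\sqrt T)$ and lies below the known lower bound for general convex losses. We also show that such losses are harder than linear ones: for every block size $k\ge15$, an adaptive adversary can force regret $\Omega(d^{13/12-1/(k-2)}\sqrt T)$.
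\end{abstract}

\section{Introduction}

This paper concerns bandit convex optimization with \emph{partially separable} losses, that is, sums of convex terms that each involve only a few variables \citep{gt82}. For example, a firm may divide several resources among many venues, subject to joint constraints. Each venue has a convex cost in the resources it receives, and the firm sees only the total cost.

The minimax regret for linear losses in $d$ dimensions is $\widetilde\Theta(d\sqrt T)$ on the worst decision sets. General convex losses are now known to be harder, with regret between $\widetilde\Omega(d^{4/3}\sqrt T)$ \citep{rh26} and $\widetilde O(d^{3/2}\sqrt T)$ \citep{bjlr26}. The extra cost comes from unknown curvature, which can have order $d^2$ degrees of freedom. If the loss splits over blocks of bounded size, its Hessian has only $O(d)$ free entries, as many as a gradient. This raises two questions. Does such structure lower the regret, however the decision set couples the blocks? Does it lower the regret all the way to the linear rate?

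We answer yes to the first question and no to the second. Theorem~\ref{thm:upper} bounds the regret by $\widetilde O(d(mk^2)^{1/4}\sqrt T)$ for sums of $m$ terms in $k$ linear forms each. The terms may overlap, and no smoothness is assumed. The proof is Bayesian. It explores with a Gaussian whose covariance is read off from two potentials of the posterior, and it pays for the exploration with the curvature of the loss. Theorem~\ref{thm:lower} gives a lower bound that is superlinear in $d$ for disjoint blocks of constant size. There the learner has to chase a moving target, while a fixed comparator stays on target by sitting at a secret vertex of the decision set.

Section~\ref{sec:setup} states the model and reviews earlier work. We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\section{Setup and Related Work}
\label{sec:setup}

The learner knows a compact convex set $\K\subset\R^d$ and linear maps $A_1,\dots,A_m:\R^d\to\R^k$. Let $\mathcal F$ be the convex class of functions $f:\K\to[0,1]$ of the form
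\[
f(x)=\sum_{j=1}^m\phi_j(A_jx),\qquad \phi_j:A_j\K\to\R\ \text{ convex}.
\]
If the $A_j$ select disjoint sets of at most $k$ coordinates, we call the losses \emph{block-separable} with block size $k$.

In round $t$ the adversary picks $f_t\in\mathcal F$, possibly at random and with knowledge of all earlier actions and observations. The learner simultaneously picks $X_t\in\K$, and then observes $Y_t\in[0,1]$ with conditional mean $f_t(X_t)$. The minimax regret is
\[
R_T^*=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{z\in\K}\ \E\sum_{t=1}^T\big(f_t(X_t)-f_t(z)\big).
\]

Bandit convex optimization goes back to \citet{k04} and \citet{fkm05}, and the rate for linear losses is due to \citet{dhk08} and \citet{bck12}. For general convex losses, \citet{be16} proved a bound $\widetilde O(\mathrm{poly}(d)\sqrt T)$, and \citet{l20} lowered the power of $d$ to $5/2$. \citet{bjlr26} reached the power $3/2$ conjectured by \citet{bel17}. The lower bound with power $4/3$ is due to \citet{rh26}; \citet{hz26} survey further lower bounds. Among structured classes, \citet{snnj21} treat a convex function of one known scalar feature, and \citet{l21} a convex function of one unknown linear form. Neither result covers sums. For $\mathcal F$ on a general set we know of no published bound better than the general one.

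Our upper bound uses minimax duality with the information ratio method \citep{rv16,bdkp15}, in the version that replaces entropy by other potentials \citep{ls19}. Estimating the gradient and Hessian of a Gaussian smoothing, and offsetting exploration by curvature, are ideas from \citet{lg23}, \citet{fhlm24} and \citet{bjlr26}. Our potentials adapt two determinant maximization arguments from Banach space theory: the $\ell$-position \citep{ft79} and the change of density of \citet{l78}. The lower bound uses a hidden tube, as \citet{rh26} do, together with the set system of \citet{ks64} and the guided Metropolis step of \citet{g98}.

\section{A strategy for partially separable losses}
\label{sec:upper}

Put $D=mk^2$. By passing to the affine hull of $\K$ and factoring out the common kernel of the $A_j$, we may assume that $\K$ has an interior and $d\le mk$. If $D>d^2$, we regard the loss as a single term with $k=d$. These steps can only decrease the bound we claim, and the bound is trivial for $T<d^2$. So we assume
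\begin{equation}\label{eq:range}
kd\le D\le d^2\le T,\qquad T\ge4 .
\end{equation}
By John's theorem we may choose coordinates with $\ball\subset\K\subset d\,\ball$, where $\ball$ is the Euclidean unit ball.

Let $L=C_0\ln T$ for a large absolute constant $C_0$. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. A quantity is \emph{negligible}, written $\negl$, if its size is at most $T^Ce^{-cL}$. We take $C_0$ so large that negligible quantities are below $1/T$ and $L$ dominates the constants $C$ that occur.

\subsection{Reduction to a Bayesian problem}

Write $\K_0=(1-1/T)\K$. We first extend the losses to all of $\R^d$.

\begin{lemma}\label{lem:ext}
Each $f\in\mathcal F$ differs negligibly on $\K_0$ from the sum of an affine function and $m$ convex functions $\psi_j:\R^d\to\R$, where $\psi_j(x)$ depends only on $A_jx$. All these functions are $T^C$-Lipschitz and smooth, with bounded Hessians.
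\end{lemma}
\begin{proof}
Subtract from each $\phi_j\circ A_j$ a tangent at $0$. The tangents add up to a tangent of $f$, whose slope is at most $1$ because $\ball\subset\K$. The remainders are nonnegative, so each lies in $[0,d+1]$ on $\K$. Their subgradients on $\K_0$ therefore have norm at most $(d+1)T$. Replace each remainder by the supremum of its tangents at points of $\K_0$, and mollify at scale $e^{-L}$.
\end{proof}

Let $\Z\subset(1-2/T)\K$ be a $1/T$-net of that set which contains the points $\pm e_i/2$ and has $\ln|\Z|\le Cd\ln T$. For every $z\in\K$, some point of $\Z$ lies in $(1-2/T)z+(2/T)\K$. Hence restricting the comparator to $\Z$ changes the regret by at most $2$.

Our learner rounds each intended action to the nearest point of a fixed finite $e^{-L}$-net of $\K_0$. It keeps from $Y_t$ only a bit $B_t\sim\mathrm{Bernoulli}(1/4+Y_t/2)$. There are finitely many deterministic learners of this kind. By the minimax theorem, it suffices to bound the expected regret when the adversary's strategy and the comparator $Z\in\Z$ are drawn jointly from a known prior.

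Let $p^\circ$ be the average of the uniform distributions on $\Z$ and on $\{\pm e_i/2\}$. With probability $1/T$ we replace $Z$ by an independent draw from $p^\circ$, which changes the regret by at most $1$. Every posterior of $Z$ then lies in $\mathcal P=\{p:p\ge p^\circ/T\}$.

\subsection{Two potentials}

Let $Z\sim p\in\mathcal P$ have mean $\mu$, and write $\zeta=Z-\mu$. Let $B$ be a bit with $\P(B=1\mid Z)\in[1/4,3/4]$, and let $p_0,p_1$ be the two posteriors. Define
\[
h=\P(B=1\mid Z)-\P(B=1),\qquad \drop(\Phi)=\Phi(p)-\E\,\Phi(p_B).
\]

The first potential measures how strongly $Z$ can be correlated with a Gaussian. Let $\mathcal M(p)$ be the set of matrices $\E[ZG^\top]$ over all couplings of $Z\sim p$ with $G\sim N(0,I_d)$. It is convex, compact and closed under right multiplication by orthogonal matrices. Set
\[
\Phi_1(p)=\max_{M\in\mathcal M(p)}\ln|\det M|,
\]
and let $M(p)$ be a symmetric positive definite maximizer, which exists by polar decomposition. Matrices in $\mathcal M(p)$ have norm at most $d$. Matching the points $\pm e_i/2$ with the sign of $G_i$ shows that $cI/(dT)\in\mathcal M(p)$. Thus $|\Phi_1|\le dL$ on $\mathcal P$.

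\begin{lemma}\label{lem:phi1}
We have $\drop(\Phi_1)\ge0$ and
$\big|M(p)^{-1}\E[h\zeta]\big|\le11\big(\sqrt{\drop(\Phi_1)}+\drop(\Phi_1)\big)$.
\end{lemma}
\begin{proof}
Write $M=M(p)$ and $\bar M=\E M(p_B)$. Realize $B$ as $\mathbf 1\{\xi>a\}$ with $\xi\sim N(0,1)$. Given $\xi$, draw $(Z,G)$ from a coupling that attains $M(p_B)$. Then $(G,\xi)$ is standard Gaussian in $\R^{d+1}$ and $\E[ZG^\top]=\bar M$. Let $\mu_b$ be the mean of $p_b$ and $\varphi$ the Gaussian density. Then
\[
v:=\E[Z\xi]=\varphi(a)(\mu_1-\mu_0),\qquad \E[h\zeta]=\operatorname{Var}(B)(\mu_1-\mu_0).
\]
Since $\varphi(a)\ge1/4\ge\operatorname{Var}(B)$, it suffices to bound $|M^{-1}v|$.

Put $M_+=(\bar M^2+vv^\top)^{1/2}$. The standard Gaussian vector $M_+^{-1}(\bar MG+v\xi)$ shows that $M_+\in\mathcal M(p)$. By this and the concavity of $\ln\det$,
\begin{equation}\label{eq:lambda}
\tfrac12\ln\big(1+|\bar M^{-1}v|^2\big)\le\Lambda:=\Phi_1(p)-\ln\det\bar M\le\drop(\Phi_1).
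\end{equation}
Let $M'$ be either $\bar M$ or $M_+$, and let $\sigma_i$ be the singular values of $M^{-1}M'$. First-order optimality of $M$ gives $\tr(M^{-1}M'O)\le d$ for all orthogonal $O$, that is, $\sum_i\sigma_i\le d$. Also $\sum_i\ln\sigma_i\ge-\Lambda$. Hence $\sum_i(\sigma_i-1-\ln\sigma_i)\le\Lambda$, and so every $\sigma_i\le2(1+\Lambda)$.

If $\Lambda>1$, then $|M^{-1}v|\le\|M^{-1}M_+\|\le4\Lambda$. If $\Lambda\le1$, then $|M^{-1}v|\le4|\bar M^{-1}v|\le11\sqrt\Lambda$ by \eqref{eq:lambda}.
\end{proof}

The second potential is an entropy that gives extra weight to outliers.

\begin{lemma}\label{lem:phi2}
There is a function $\Phi_2:\mathcal P\to[-dL^2,dL^2]$ with the following property. For each $p\in\mathcal P$ there is a weight $\omega=\omega(Z)\in[1,T^C]$ with $\E\omega\le4$ such that $\Gamma=\E[\zeta\zeta^\top/\omega]$ satisfies $\zeta^\top\Gamma^{-1}\zeta\le4d\omega^2$ everywhere, and for every bit $B$ as above,
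\[
\E[\omega h^2]\le3\drop(\Phi_2),\qquad
\big\|\Gamma^{-1/2}\,\E[h\zeta\zeta^\top/\omega]\,\Gamma^{-1/2}\big\|_F^2\le3\drop(\Phi_2).
\]
\end{lemma}
\begin{proof}
For an invertible matrix $A$ of order $d+1$, write $a=A\binom Z1$ and $s=\sqrt{1+|a|^2}$. Let $\Phi_2(p)$ be the minimum, over $A$ and probability vectors $\nu$ on $\Z$, of
\[
\Psi(p;\nu,A)=\E_p\Big[s\Big(dL+\ln\frac1{\nu(Z)}\Big)\Big]-\frac{dL}{d+1}\ln|\det A| .
\]
The mass at the points $\pm e_i/2$ gives $\E s\ge\|A\|/(8dT)$. So the minimum is attained and is at least $-dL\ln(8dT)$. Taking $A=I/(d+1)$ and $\nu$ uniform gives the upper bound on $\Phi_2$.

Fix a minimizer. Then $\nu\propto sp$. With $\kappa=1-\ln\nu(Z)/(dL)\ge1$, stationarity in $A$ reads
\[
\E[\kappa\,aa^\top/s]=I/(d+1).
\]
Taking traces gives $\E[s-1/s]\le1$, so $\E s\le2$. It follows that $s\le T^C$ and $\nu\ge p/2\ge e^{-dL}$, whence $\kappa\le2$. Define $\omega=2s/\kappa\in[s,2s]$ and $\tilde a=\sqrt{2(d+1)}\,a$. Then $\E[\tilde a\tilde a^\top/\omega]=I$ and $|\tilde a|^2\le4d\omega^2$. As $\zeta$ is a linear function of $\tilde a$, we have $\Gamma^{-1/2}\zeta=O\tilde a$ for a matrix with $OO^\top=I$. This gives the pointwise bound.

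Since $\Psi$ is affine in $p$, any improvement of $(\nu,A)$ after seeing $B$ is a lower bound on the drop. First keep $A$ and replace $\nu$ by $\nu_B\propto sp_B$. The expected improvement is $\E s$ times the mutual information of $Z$ and $B$ under the prior $\nu$. By Pinsker's inequality it is at least $2\E[s(h-\bar h)^2]$, where $\bar h=\E_\nu h$. Because $s\ge1$ and $\E h=0$, we have $\bar h^2\le\E[s(h-\bar h)^2]$. Therefore
\[
\E[\omega h^2]\le2\E[s(h-\bar h)^2]+2\bar h^2\,\E s\le3\drop(\Phi_2).
\]

Next keep $\nu$ and replace $A$ by $S_B^{-1/2}A$, where $S_b=\E_{p_b}[\tilde a\tilde a^\top/\omega]\preceq3I$. By concavity of the square root, $s$ grows by at most $a^\top(S_B^{-1}-I)a/(2s)$. So $\Psi(p_B;\nu,\cdot)$ improves by at least
\[
\frac{dL}{2(d+1)}\big(\tr(S_B-I)-\ln\det S_B\big)\ge\frac L{24}\|S_B-I\|_F^2,
\]
where we used $\lambda-1-\ln\lambda\ge(\lambda-1)^2/6$ on $(0,3]$. Finally $S_b-I=\pm\E[h\tilde a\tilde a^\top/\omega]/\P(B=b)$, and conjugating by $O$ does not increase the Frobenius norm.
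\end{proof}

\subsection{Algorithm and upper bound}

The strategy for the Bayesian problem is Algorithm~\ref{alg:learner}.

\begin{algorithm}[htb]
\begin{algorithmic}
\STATE \textbf{Input} a prior, $\rho=D^{-1/4}L^{-3/2}$ and $\tau=d^{-1/2}L^{-1}$.
\FOR{$t=1,\dots,T$}
\STATE Compute the posterior $p$ of $Z$, its mean $\mu$, the matrix $M=M(p)$, and $\Gamma$ from Lemma~\ref{lem:phi2}.
\STATE Draw $X\sim N(\mu,\Sigma)$, where $\Sigma=\rho^2M^2+\tau^2\Gamma$.
\STATE Play the rounding of $X$ and record the bit $B_t$.
\ENDFOR
\end{algorithmic}
\caption{Gaussian exploration from two potentials}
\label{alg:learner}
\end{algorithm}

The analysis needs three more lemmas. The first says that the rounding hardly moves $X$. It uses this standard consequence of Gaussian hypercontractivity and duality \citep[Chapter 5]{j97}. If $F_n$ is the degree $n$ Hermite component of a function $F$, $L\ge2$ and $1/L+1/L'=1$, then $\|F_n\|_L\le L^n\|F\|_{L'}$.

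\begin{lemma}\label{lem:feasible}
In every round, $\P(X\notin\K_0)$ is negligible.
\end{lemma}
\begin{proof}
For $z\in\Z$ let $\ell_z(v)=(z-\mu)^\top\Gamma^{-1}v/\omega(z)$, so that $v=\E[\ell_Z(v)\zeta]$ for all $v$. Let $F(g)=\E[\zeta\mid G=g]$ under a coupling that attains $M$. This function has mean zero and first Hermite component $Mg$. So for an independent standard Gaussian $G'$,
\[
N(g):=\E F\big(4\rho g+\sqrt{1-16\rho^2}\,G'\big)=4\rho Mg+R(g),\qquad R=\sum_{n\ge2}(4\rho)^nF_n,
\]
and $N(g)\in\conv\Z-\mu$. By Jensen, Cauchy--Schwarz and Lemma~\ref{lem:phi2},
\[
\|\ell_z(F)\|_1\le\big(\E\omega\cdot\E[\ell_z(\zeta)^2/\omega]\big)^{1/2}\le4\sqrt d,\qquad \|\ell_z(F)\|_\infty\le T^C .
\]
Interpolation gives $\|\ell_z(F)\|_{L'}\le C\sqrt d$. Hence $\|\ell_z(R)\|_L\le C\rho^2L^2\sqrt d\le C/L$.

With independent standard Gaussians $G_1,G_2$, write
\[
X-\mu=\rho MG_1+\tau\Gamma^{1/2}G_2=\tfrac14N(G_1)+V,\qquad V=\tau\Gamma^{1/2}G_2-\tfrac14R(G_1).
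\]
The variable $\ell_z(\tau\Gamma^{1/2}G_2)$ is Gaussian with variance at most $4/L^2$, so $\|\ell_z(V)\|_L\le C/\sqrt L$ for every $z$. Now $V=\E_Z[(\frac14+\ell_Z(V))\zeta]$ with $Z$ independent of $V$. Clipping $\ell_Z(V)$ to $[-\frac14,\frac14]$ changes this vector negligibly in expectation. After clipping, $X-\mu$ is a nonnegative combination of points of $\Z-\mu$ with total weight at most $3/4$, so it lies in $\conv\Z-\mu$. Thus $\E\operatorname{dist}(X,\conv\Z)$ is negligible. Since $\conv\Z+\ball/T\subset\K_0$, Markov's inequality completes the proof.
\end{proof}

From now on we work, within one round, in the coordinates where $\mu=0$ and $\Sigma=I$. In these coordinates the Lipschitz constants of Lemma~\ref{lem:ext} remain at most $T^C$, and each $\psi_j$ depends only on $P_jx$ for an orthogonal projection $P_j$ of rank at most $k$. Since $\tau^2\Gamma\preceq I$, Lemma~\ref{lem:phi2} gives
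\begin{equation}\label{eq:zeta}
|\zeta|\le2\omega\sqrt d/\tau\le T^C.
\end{equation}

The next lemma shows how curvature near the origin forces the loss up at a distant point. The vector $w$ in it need only be short within each term, and may be long overall.

\begin{lemma}\label{lem:curv}
Let $f$ be an extension as in Lemma~\ref{lem:ext}. For $X\sim N(0,I)$ put $F(w)=\E f(w+X)$, $g=\nabla F(0)$ and $H=\nabla^2F(0)$. Suppose $|w|,|x|\le T^C$ and $C\sqrt L\max_j|P_jw|\le\theta\le1/2$. Then
\[
f(x)\ge F(0)+\ip gx-2\tr H+w^\top Hx-w^\top Hw-\theta\sqrt{w^\top Hw\cdot x^\top Hx}-\negl .
\]
\end{lemma}
\begin{proof}
We first show that for $t\in[0,1]$,
\begin{equation}\label{eq:stable}
-\theta H-\negl\cdot I\preceq\nabla^2F(tw)-H\preceq\theta H+\negl\cdot I .
\end{equation}
Fix $j$, and suppose $v=tP_jw$ is nonzero, with direction $e$. Then $\E\nabla^2\psi_j(tw+X)=\E\nabla^2\psi_j(v+X)$. Let $\chi(y)$ rise linearly from $0$ to $1$ as $|\ip ey|$ goes from $\sqrt L$ to $\sqrt L+1$. Where $\chi<1$, the ratio of the densities of $v+X$ and $X$ lies within $1\pm\theta$. For the remaining part, and $u\in\{0,v\}$, Gaussian integration by parts gives
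\[
\tr\E\big[(\chi\nabla^2\psi_j)(u+X)\big]=\E\big\langle\nabla\psi_j(u+X),\ \chi(u+X)X-\nabla\chi(u+X)\big\rangle .
\]
This is negligible, as the integrand vanishes unless $|\ip eX|\ge\sqrt L-1$. Each $\nabla^2\psi_j$ is positive semidefinite, so summing over $j$ proves \eqref{eq:stable}.

Averaging the tangent inequality for $f$ at $w+X$ and integrating by parts,
\[
f(x)\ge\big(F(w)-\ip{\nabla F(w)}w\big)+\ip{\nabla F(w)}x-\tr\nabla^2F(w).
\]
Up to negligible terms, \eqref{eq:stable} shows that the bracket is at least $F(0)-w^\top Hw$ and the trace is at most $2\tr H$. Also $\ip{\nabla F(w)-g}x=\int_0^1w^\top\nabla^2F(tw)x\,dt$. We conclude by \eqref{eq:stable}, since $-Q\preceq E\preceq Q$ implies $|w^\top Ex|^2\le w^\top Qw\cdot x^\top Qx$.
\end{proof}

All these Hessians lie in the span $\mathcal H$ of the symmetric matrices $P_jQP_j$, whose dimension is at most $D$. Let $E_1,E_2,\dots$ be a Frobenius orthonormal basis of $\mathcal H$, and put $W=I+\sum_aE_a^2$, so that $\tr W\le2D$. We use the following bound of \citet{t12}. If $Y$ is a centered Gaussian $d_1\times d_2$ matrix with $\E YY^\top\preceq I$ and $\E Y^\top Y\preceq I$, then $\P(\|Y\|>u)\le(d_1+d_2)e^{-u^2/2}$.

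\begin{lemma}\label{lem:bilinear}
Let $U$ be a centered Gaussian vector with covariance at most $I$. Except with negligible probability,
\[
|x^\top\Delta U|\le\|\Delta\|_F\sqrt{L\,x^\top Wx}\qquad\text{for all }x\in\R^d,\ \Delta\in\mathcal H .
\]
\end{lemma}
\begin{proof}
Let $Y$ have columns $W^{-1/2}E_aU$. Then $\E YY^\top\preceq I$, and $\E|Y\gamma|^2\le\|\sum_a\gamma_aE_a\|_F^2=|\gamma|^2$ for all $\gamma$. So $\|Y\|\le\sqrt L$ except with negligible probability. If $\Delta=\sum_a\gamma_aE_a$, then $x^\top\Delta U=x^\top W^{1/2}Y\gamma$.
\end{proof}

We can now prove the regret bound.

\begin{theorem}\label{thm:upper}
For every compact convex $\K\subset\R^d$, all linear maps $A_1,\dots,A_m$ into $\R^k$ and all $T\ge2$,
\[
R_T^*\le C\,d\,(mk^2)^{1/4}\sqrt T\,\ln^4T
\]
with an absolute constant $C$. For $d/k$ disjoint blocks of size $k$, this is $\widetilde O(d^{5/4}k^{1/4}\sqrt T)$.
\end{theorem}
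\begin{proof}
Fix a round and condition on the learner's past. Then $X$ is independent of $(Z,f_t)$. Only finitely many values of $f_t$ matter and $\mathcal F$ is convex, so $\E[f_t\mid Z=z]$ agrees at these points with a member of $\mathcal F$. Let $f_z$ be its extension, with $F_z,g_z,H_z$ as in Lemma~\ref{lem:curv}. Write $\bar f=\E f_Z$, $\bar H=\E H_Z$ and $\Delta_z=H_z-\bar H$.

Let $h_z(x)$ be the function $h$ of the bit obtained when $X=x$. Let $\I$ be the expected drop of $\Phi_1+\Phi_2$ in this round. By Lemmas~\ref{lem:ext} and~\ref{lem:feasible}, the regret of the round is $\E F_Z(0)-\E f_Z(\zeta)+\negl$, and $f_z(X)-\bar f(X)-2h_z(X)$ has negligible second moment. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Up to negligible errors, Gaussian integration by parts and Bessel's inequality give
\begin{equation}\label{eq:stein}
g_z-\E g_Z=2\E[h_z(X)X],\quad \Delta_z=2\E[h_z(X)\Pi(XX^\top-I)],\quad \|\Delta_z\|_F^2\le C\,\E h_z(X)^2 .
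\end{equation}

\emph{Paying for exploration.} Couple $Z$ with a Gaussian $G$ attaining $M$, and let $U$ be the vector $\rho MG$ expressed in the present coordinates. It is Gaussian with covariance at most $I$. In the original coordinates $\E[MG\zeta^\top]=M^2$, so the definition of $\Sigma$ becomes
\begin{equation}\label{eq:identity}
\rho\,\E[U\zeta^\top]+\tau^2\,\E[\zeta\zeta^\top/\omega]=I .
\end{equation}
For any fixed $Q\succeq0$ we have $U^\top QU\le L\tr Q$ except with negligible probability. Reset $U$ to $0$ if this fails for one of $Q=P_1,\dots,P_m,\bar H,W$, or if the conclusion of Lemma~\ref{lem:bilinear} fails. This changes \eqref{eq:identity} negligibly.

Abbreviate $b=F_Z(0)+\ip{g_Z}\zeta-2\tr H_Z$ and $\eta=\tau^2\zeta^\top H_Z\zeta/\omega\ge0$. We apply Lemma~\ref{lem:curv} twice with $x=\zeta$. First take $w=16\tau^2\zeta/\omega$. By \eqref{eq:zeta} we have $|w|\le32/L$, so $\theta=1/2$ is allowed and
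\[
f_Z(\zeta)\ge b+16\eta\,(1-16\tau^2-\tfrac12)-\negl\ge b+7\eta-\negl .
\]
Second take $w=6\rho U$. Now $\theta=C\rho L\sqrt k$ is allowed, and it is below $1/2$ because $k\le\sqrt D$. By the arithmetic-geometric mean inequality,
\[
f_Z(\zeta)\ge b+6\rho\,U^\top H_Z\zeta-\eta-\big(36\rho^2+9\theta^2\rho^2/\tau^2\big)\,\omega\,U^\top H_ZU-\negl .
\]
The average of the two bounds is
\[
f_Z(\zeta)\ge b+3\eta+3\rho\,U^\top H_Z\zeta-\alpha\,\omega\,U^\top H_ZU-\negl,
\]
where $\alpha\le18\rho^2+C\rho^4kdL^4\le C/L^2$ by \eqref{eq:range}.

Substitute $H_Z=\bar H+\Delta_Z$ and take expectations. By \eqref{eq:identity}, the terms in $\bar H$ add up to at least $(-2+3-4\alpha L)\tr\bar H\ge0$, up to a negligible error. So the regret of the round is at most
\begin{equation}\label{eq:four}
-\E\ip{g_Z}\zeta-3\tau^2\,\E[\zeta^\top\Delta_Z\zeta/\omega]-3\rho\,\E[U^\top\Delta_Z\zeta]+\alpha\,\E[\omega\,U^\top\Delta_ZU]+\negl .
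\end{equation}

\emph{Charging the potentials.} We bound the four terms, omitting negligible errors. The present length of $\E_Z[h_Z(X)\zeta]$ is at most $1/\rho$ times the quantity bounded in Lemma~\ref{lem:phi1}, because $\Sigma\succeq\rho^2M^2$. Also $|X|^2\le dL$ except with negligible probability. Hence by \eqref{eq:stein},
\[
|\E\ip{g_Z}\zeta|=2\,\big|\E_X\ip X{\E_Z[h_Z(X)\zeta]}\big|\le C\rho^{-1}\sqrt{dL}\,(\sqrt\I+\I).
\]
Next, $\E\|\Pi(XX^\top-I)\|_F^2\le2D$ and $\tau^2\Gamma\preceq I$. So Lemma~\ref{lem:phi2} gives
\[
\tau^2\big|\E[\zeta^\top\Delta_Z\zeta/\omega]\big|
=2\,\big|\E_X\big\langle\tau^2\E_Z[h_Z(X)\zeta\zeta^\top/\omega],\ \Pi(XX^\top-I)\big\rangle\big|\le C\sqrt{D\I}.
\]
The same lemma and \eqref{eq:stein} give $\E[\omega\|\Delta_Z\|_F^2]\le C\I$. By Lemma~\ref{lem:bilinear} and Cauchy--Schwarz,
\begin{align*}
\rho\,|\E[U^\top\Delta_Z\zeta]|&\le C\rho\sqrt{L\,\I\,\tr(W\Gamma)}\le C\rho\tau^{-1}\sqrt{LD\I},\\
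\alpha\,|\E[\omega\,U^\top\Delta_ZU]|&\le\alpha L\sqrt{2D}\ \E[\omega\|\Delta_Z\|_F]\le C\sqrt{D\I}.
\end{align*}
With our choice of $\rho$ and $\tau$, and since $D\le d^2$, the bound \eqref{eq:four} is at most
\[
CL^2\sqrt d\,D^{1/4}\,(\sqrt\I+\I)+\negl .
\]
The drops telescope, so $\sum_t\E\I_t\le4dL^2$. Summing over the rounds and applying Cauchy--Schwarz, the regret is at most $CL^2\sqrt d\,D^{1/4}(L\sqrt{dT}+dL^2)$. As $T\ge d$, this proves the theorem.
\end{proof}

The power $1/4$ comes from balancing the first and third terms of \eqref{eq:four}. Wider exploration makes the gradient easier to learn, but more curvature must then be certified to pay for it.

\medskip\noindent\textbf{Comparison with the results for general convex losses:}
With $m=1$ and $k=d$, Theorem~\ref{thm:upper} recovers the rate $d^{3/2}\sqrt T$ of \citet{bjlr26}. It improves on that rate whenever $mk^2$ is polynomially smaller than $d^2$. Whenever $mk^2$ is polynomially smaller than $d^{4/3}$, it also falls below the lower bound of \citet{rh26} for general losses. This covers blocks of bounded size and pairwise interactions on any graph with $O(d)$ edges. The learner is obtained by minimax duality, and we do not claim that it is computationally efficient.

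\section{Lower bound on regret for block-separable losses}
\label{sec:lower}

We now show that the linear rate is out of reach. The loss will contain the terms $|y_i-c_i-b_iu_i|$, where $u_i,y_i$ are decision variables and $c_i$ performs a random walk. The comparator has $u=u^J$ for a secret sign vector $u^J$, and the adversary moves $b$ so that $c_i+b_iu_i^J$ rarely changes. A penalty forces a learner who does not know $J$ to keep $u$ small, so that it learns about $b$ only slowly.

Fix $k\ge15$ and a prime $q$ that is large in terms of $k$. Put $n=q^2$.

\subsection{The decision set}

Let $\mathcal J$ be the set of $q^7$ polynomials of degree at most $6$ over $\mathbb F_q$. Each of the $n$ pairs $(a,a')\in\mathbb F_q^2$ defines a \emph{bucket} $S=\{J:J(a)=a'\}$. A bucket has $q^6$ members, each $J$ lies in $q$ buckets, and two distinct polynomials share at most $6$ buckets.

By packing the sphere of $\R^{k-1}$, we can give the members of each bucket unit vectors $v_{S,J}$ whose pairwise inner products are at most $1-\delta$, where $\delta=c_kq^{-12/(k-2)}$ and $c_k>0$ depends only on $k$. By Hoeffding's inequality and a union bound, there are vectors $u^J\in\{\pm1\}^n$ with $|\ip{u^J}{u^{J'}}|\le6\sqrt{n\ln q}\le n/(q\delta)$ for $J\ne J'$. Set
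\[
r=\lfloor(q\delta)^{1/3}/25\rfloor,\qquad \sigma=100r,\qquad \lambda=32r^3 .
\]
Since $k\ge15$, we have $r\to\infty$ as $q\to\infty$.

Let $\K$ consist of the points $x=((x_S)_S,u,y)$ with
\[
x_S=\sum_{J\in S}w_J\,(1,v_{S,J})\in\R^k,\qquad u=\sum_Jw_Ju^J,\qquad y\in[-\sigma,\sigma]^n,
\]
where $w$ ranges over the probability vectors on $\mathcal J$. This is a polytope in dimension $d=(k+2)n$. Its blocks are the $n$ vectors $x_S$ and the $n$ pairs $(u_i,y_i)$. Define the block-separable convex functions
\[
\beta_J(x)=\frac1{q\delta}\sum_{S\ni J}\big\langle x_S,\ (\delta-1,v_{S,J})\big\rangle_+,\qquad \beta=\sum_J\beta_J .
\]

\begin{lemma}\label{lem:penalty}
On $\K$ we have $0\le\beta_J\le w_J$ and $|u|^2/n\le\beta+13/(q\delta)$.
\end{lemma}
\begin{proof}
In each inner product defining $\beta_J$, the index $J$ contributes $\delta w_J$, and every other $J'\in S$ contributes a number in $[-2w_{J'},0]$. Each $J'$ occurs in at most $6$ of the $q$ buckets. So $w_J-12/(q\delta)\le\beta_J\le w_J$. Finally, $|u|^2/n\le\sum_Jw_J^2+1/(q\delta)\le\max_Jw_J+1/(q\delta)$.
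\end{proof}

\subsection{Adversary and lower bound}

Let $T\ge d^4$. The game has $r$ phases of $\ell=\lfloor T/r\rfloor$ rounds, and any remaining rounds have constant loss. Put $\epsilon=1/\sqrt{48\ell}$. The adversary holds $b\in\{1,\dots,\sigma\}^n$ and $c\in\{-r,\dots,r\}^n$, which are fixed within each phase, and uses the loss
\begin{equation}\label{eq:loss}
f(x)=\frac14+\epsilon\sum_{i=1}^n|y_i-c_i-b_iu_i|+\epsilon n\lambda\big(\beta(x)-\beta_J(x)\big).
\end{equation}
This is convex and block-separable. It lies in $[1/4,3/4]$ because $T\ge q^8$ and $r\le q^{1/3}$. Observations are Bernoulli with mean $f(X_t)$. For means $a,a'$ in this range, the KL divergence between Bernoulli distributions is at most $6(a-a')^2$.

The adversary imitates a \emph{null game}. In that game $b$ is uniform and never changes, and $\beta_J$ is omitted from \eqref{eq:loss}. The vector $c$ starts at $0$ and takes an independent uniform step in $\{\pm1\}^n$ at the start of each phase. The \emph{record} is the list of past actions, observations and values of $c$. The posterior of $b$ given the record in the null game is proportional to a product of Bernoulli likelihoods, so it does not depend on the learner's strategy.

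\begin{algorithm}[htb]
\begin{algorithmic}
\STATE Draw $J\in\mathcal J$ and $b=b^0\in\{1,\dots,\sigma\}^n$ uniformly and independently. Set $c=0$.
\FOR{each phase}
\STATE Let $\nu$ be the null posterior of $b$ given the record, extended by zero outside $\{1,\dots,\sigma\}^n$.
\FOR{$i=1,\dots,n$}
\STATE Draw a uniform sign $s$.
\STATE With probability $\min\{1,\nu(b+se_i)/\nu(b)\}$, \emph{accept}: set $b_i\leftarrow b_i+s$ and $\xi_i=s$.
\STATE Otherwise \emph{reject}: keep $b$ and set $\xi_i=-s$.
\STATE Set $c_i\leftarrow c_i-\xi_iu_i^J$.
\ENDFOR
\STATE Play the loss \eqref{eq:loss} for $\ell$ rounds.
\ENDFOR
\end{algorithmic}
\caption{An adversary with block-separable losses}
\label{alg:adversary}
\end{algorithm}

Fix a learner. Let $\P_0$ be the law of the null game and $\P_2$ the law of the game against Algorithm~\ref{alg:adversary}. Let $\P_1$ be the law when Algorithm~\ref{alg:adversary} is run with $\beta_J$ omitted from \eqref{eq:loss}.

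\begin{lemma}\label{lem:null}
Under $\P_1$, in every round, the record and the current $b$ are jointly independent of $J$ and have the same law as under $\P_0$.
\end{lemma}
\begin{proof}
A round of play preserves the claim, so consider the start of a phase. Given the record and $J$, we have $b\sim\nu$. After the step for coordinate $i$, the pair $(b,\xi_i)$ takes the value $(b',s)$ with probability
\[
\tfrac12\min\{\nu(b'-se_i),\nu(b')\}+\tfrac12\big(\nu(b')-\min\{\nu(b'),\nu(b'-se_i)\}\big)=\tfrac12\nu(b').
\]
By induction on $i$, the final $b$ has law $\nu$, and $\xi$ is uniform and independent of it. So the step of $c$ is uniform and independent of $b$, $J$ and the record, as in the null game.
\end{proof}

Let $z$ be the point of $\K$ with $w_J=1$ and $y_i=b_i^0u_i^J$. It is determined before play begins, and $\beta(z)-\beta_J(z)=0$ by Lemma~\ref{lem:penalty}. At $z$, the quantity $y_i-c_i-b_iu_i$ starts at $0$, is unchanged by an acceptance, and changes by $1$ at a rejection. Let $V\le r$ be the total number of rejections divided by $n$. In every round of the phases,
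\begin{equation}\label{eq:comparator}
f_t(z)\le\tfrac14+\epsilon nV .
\end{equation}
Let $\bar\beta$ be the average of $\E_0\beta(X_t)$ over these $r\ell$ rounds.

\begin{lemma}\label{lem:reject}
$\E_1V\le0.03+2r^3\bar\beta$.
\end{lemma}
\begin{proof}
Given the record, the step for coordinate $i$ is rejected with probability $\frac12\sum_{s,b}(\nu(b)-\nu(b+se_i))_+$. We average over the record, using Lemma~\ref{lem:null}. Proposals that leave the grid contribute $1/\sigma$. The others contribute at most the average total variation distance between the null laws of the record given $b$ and given $b+se_i$.

Changing $b_i$ by one changes the loss at $X_t$ by at most $\epsilon|u_{t,i}|$, where $u_t$ is the $u$-component of $X_t$. By the chain rule and Pinsker's inequality, the rejection probability is at most $1/\sigma+(3\epsilon^2\sum_{t\le r\ell}\E_0u_{t,i}^2)^{1/2}$. Summing over phases, averaging over $i$ and using Lemma~\ref{lem:penalty},
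\[
\E_1V\le\frac r\sigma+\frac14\sqrt{r^3\bar\beta+\frac{13r^3}{q\delta}}\le0.02+\frac14\sqrt{r^3\bar\beta}\le0.03+2r^3\bar\beta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge15$ there are $c_k'>0$ and infinitely many $d$ with the following property. There is a polytope $\K\subset\R^d$ on which block-separable losses with block size $k$ have
\[
R_T^*\ge c_k'\,d^{\frac{13}{12}-\frac1{k-2}}\sqrt T\qquad\text{for all }T\ge d^4 .
\]
\end{theorem}
\begin{proof}
Write the average of \eqref{eq:loss} at the learner's actions over the $r\ell$ rounds as $\frac14+\epsilon nW$. We use this definition of $W$ under both $\P_1$ and $\P_2$. Both $V$ and $W$ lie in $[0,2\lambda]$.

In the null game, fix a round and a coordinate $i$. Condition on $b$ and on all steps of $c$ so far except the latest step of $c_i$. The two values of that step change the losses of the current phase by at most $2\epsilon$. The two laws of $X_t$ therefore have KL divergence at most $24\epsilon^2\ell=1/2$, and total variation distance at most $1/2$. Since $|a-1|+|a+1|\ge2$ for all $a$, we get $\E_0|y_{t,i}-c_i-b_iu_{t,i}|\ge1/2$. By Lemma~\ref{lem:null},
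\[
\E_1W\ge\tfrac12+(1-q^{-7})\lambda\bar\beta\ge\tfrac12+\tfrac12\lambda\bar\beta .
\]

The laws $\P_1$ and $\P_2$, including all hidden variables, differ only through the means of the observations. Under $\P_1$ the action is independent of $J$, so $\E_1\beta_J(X_t)^2\le q^{-7}\E_0\beta(X_t)$. The chain rule gives
\[
\KL(\P_1\|\P_2)\le6(\epsilon n\lambda)^2\,r\ell\,q^{-7}\bar\beta=128\,r^7q^{-3}\bar\beta\le\bar\beta/48
\]
for large $q$, as $r\le q^{1/3}$. The squared $L^2$ distance between the square roots of two densities is at most their KL divergence. So for any variable $Q\in[0,2\lambda]$, the triangle inequality gives
\[
\big(\sqrt{\E_1Q}-\sqrt{\E_2Q}\big)^2\le2\lambda\,\KL(\P_1\|\P_2)\le\lambda\bar\beta/24 .
\]
Hence $\E_2W\ge\frac12\E_1W-\lambda\bar\beta/24$ and $\E_2V\le2\E_1V+\lambda\bar\beta/12$. By Lemma~\ref{lem:reject} and $\lambda=32r^3$,
\[
\E_2[W-V]\ge0.19+\Big(\frac\lambda4-\frac\lambda8-4r^3\Big)\bar\beta=0.19 .
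\]
By \eqref{eq:comparator}, the expected regret against $z$ is at least $0.19\,\epsilon nr\ell\ge n\sqrt{rT}/100$. Some value of $(J,b^0)$ does at least as well, and it fixes the comparator. Finally, up to factors depending only on $k$, we have $n\asymp d$ and $\sqrt r\asymp n^{1/12-1/(k-2)}$.
\end{proof}

For each fixed block size $k\ge15$, the worst-case power of $d$ thus lies between $\frac{13}{12}-\frac1{k-2}$ and $\frac54$. It is strictly above the power for linear losses and strictly below the power for general convex losses. Our two bounds do not match, and the exact power remains open. The lower bound also relies on the adaptivity of the adversary, and it does not cover blocks of size below $15$.

\end{document}
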